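# Asymptotically sharp bounds for cluster-specific win estimands with hierarchical survival endpoints in cluster-randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Win estimands in cluster-randomized trials compare treated and control participants from different clusters. The cluster-specific estimand instead compares the two potential outcome distributions of the same cluster. A parallel-arm trial does not generally identify it, and it can have the opposite sign. We determine how far apart the two net benefits can be when clusters account for at most a fraction $\rho$ of the variance of any function of the outcome. For every clinical hierarchy and every pair of marginal outcome distributions, the largest gap is the average of the $\lceil1/\rho\rceil$ largest singular values of the comparison rule, up to an error $O\{\rho\log^{d-1}(1/\rho)\log\log(1/\rho)\}$. Here $d-1$ is the number of positive indifference thresholds above the last tier. The worst case has order $\rho\log^d(1/\rho)$. Without thresholds it is $(2/\pi)\rho\log(1/\rho)+O(\rho)$, whatever the number of tiers. The same formula describes the identified set for enrolled participants whose outcomes are independent and identically distributed within each arm. We also give confidence intervals under right censoring. They are doubly robust when a bound on $\rho$ is supplied, and need no such bound when the censoring models are correct.

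## 1 Introduction

Generalized pairwise comparisons summarize a prioritized composite endpoint through the probabilities that a treated participant wins or loses against a control participant [1, 2]. For cluster-randomized trials (CRTs), Lee et al. [3] and Chen and Li [4] defined versions that weight clusters or participants equally. Fang and Li [5] developed doubly robust estimators of both for right-censored hierarchical endpoints, allowing an indifference threshold on each tier. All of these estimands are marginal: the two participants come from different clusters. A practice deciding whether to adopt an intervention faces another question, namely how its patients under the intervention would compare with its patients under usual care. Averaging that comparison over practices gives a cluster-specific estimand in the terminology of Kahan et al. [6].

For familiar effect measures, the relation between the two estimands is understood. They coincide for a risk difference. In a random-intercept logistic model near the null, the marginal log odds ratio is approximately the cluster-specific one multiplied by one minus the intracluster correlation (ICC) [7]. Win estimands are harder. They are noncollapsible [3], and pooled and stratified rank comparisons can disagree [8]. Moreover, the cluster-specific comparison depends on the joint law of two outcome distributions that are never seen in the same cluster. The analogous difficulty for individuals is Hand's paradox [9]. It has been studied through bounds based on the marginal distributions [10, 11] or on assumptions linking the two potential outcomes [12]. A CRT offers additional information, because variation between clusters is visible within each arm and is usually small. We know of no earlier result that determines what this information implies for a win estimand.

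We answer this question to leading order. Our main theorem expresses the largest gap between the two net benefits through the singular values of the comparison rule. It holds uniformly over all outcome distributions and requires no frailty model, copula, or assumption linking the potential outcomes. For event times, the gap can exceed every fixed multiple of the ICC. Each positive threshold above the last tier adds a logarithmic factor to the worst case, whereas a tier without a threshold adds none. Table 1 summarizes the results.

**Table 1.** Largest gap between the marginal and cluster-specific net benefits as the maximal ICC $\rho$ tends to zero.

| Endpoint | Largest gap | Result |
|---|---|---|
| Binary | $0$ | Proposition 1 |
| Ordinal with $K$ categories | $\rho K^{-1}\sum_{k=1}^{K-1}\lvert\cot(\pi k/K)\rvert$ | Proposition 1 |
| Prioritized event times, no thresholds | $(2/\pi)\rho\log(1/\rho)+O(\rho)$ | Theorem 3 |
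| Prioritized event times, $d-1$ thresholds above the last tier | order $\rho\log^d(1/\rho)$ | Theorem 2 |

The proofs borrow several ideas. Logarithmic growth of norms of triangular matrices goes back to Kwapień and Pełczyński [13]. Related cotangent sums appear in Mathias [14], and the multidimensional analogue appears in discrepancy theory [15]. Our decomposition adapts the range tree [16]. We also use optimal Gaussian couplings [17], a central limit theorem of Zhai [18], Vaaler's approximation [19], and Rudin–Shapiro polynomials [20].

Section 2 defines the estimands and Section 3 states the bounds. Section 4 treats inference under censoring, Section 5 gives an illustration, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Cluster-specific win estimands

### 2.1 Notation and estimands

We use the comparison rule of [5]. Fix a restriction time $\tau$. An outcome is a vector $y=(y^0,\ldots,y^Q)$ containing the restricted time of death and the restricted times of $Q$ nonfatal events, in order of priority. A nonfatal coordinate is either smaller than $y^0$ or equal to $\tau$. Given thresholds $0\le\delta_q<\tau$, let $h(y,y')$ be the sign of $y^q-y'^q$ at the first tier where $|y^q-y'^q|>\delta_q$. Set $h=0$ if there is no such tier. Define

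$$d=1+\#\{q<Q:\delta_q>0\}.$$

For measures $\nu$ and $\nu'$, write $\nu f=\int f\,d\nu$ and $h(\nu,\nu')=\iint h\,d\nu\,d\nu'$.

Let $\mu_a$ be the outcome distribution of a randomly sampled cluster under assignment $a\in\{0,1\}$. There are two useful readings.

- In the *enrolled* reading, $\mu_a$ is the empirical distribution of the potential outcomes of the cluster's $N$ participants.
- In the *population* reading, $\mu_a$ is the distribution from which those participants are independently drawn.

To cover both, we allow $(\mu_0,\mu_1)$ to be any pair of random probability measures. For the cluster-average target, $\mathbb E$ denotes ordinary expectation over clusters. For the individual-average target, it denotes expectation with clusters weighted in proportion to $N$, which is assumed to have a finite mean. Variances use the same weights.

With $F_a=\mathbb E\mu_a$, the marginal and cluster-specific net benefits are

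$$\mathrm{NB}^{M}=h(F_1,F_0),\qquad \mathrm{NB}^{S}=\mathbb E\,h(\mu_1,\mu_0).$$

The first is the estimand of [5]. The win odds $(1+\mathrm{NB})/(1-\mathrm{NB})$ inherits every bound below.

### 2.2 Intracluster correlation

Define the maximal ICC in arm $a$ by

$$\rho_a=\sup_f\frac{\operatorname{Var}(\mu_af)}{\operatorname{Var}_{F_a}(f)}\in[0,1].$$

The supremum is over nonconstant $f\in L^2(F_a)$, and is zero if there are none. In the population reading, $\rho_a$ is the largest ordinary ICC of any function of the outcome. In the enrolled reading with fixed $N$, it equals $\{1+(N-1)r_a\}/N$, where $r_a$ is that population value. In either reading, $\rho_a$ concerns one arm only.

**Assumption 1 (Bounded intracluster correlation).** $(\rho_0\rho_1)^{1/2}\le\rho$ for some $0<\rho\le1$.

Let $G(\rho;F_0,F_1)$ be the supremum of $|\mathrm{NB}^S-\mathrm{NB}^M|$ over all pairs $(\mu_0,\mu_1)$ that have means $(F_0,F_1)$ and satisfy Assumption 1. Let $G(\rho)$ be its supremum over $(F_0,F_1)$.

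## 3 Bounds for the cluster-specific net benefit

### 3.1 General hierarchies

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the integral operator with kernel $h$ from $L^2(F_0)$ to $L^2(F_1)$. They depend only on the comparison rule and the marginal distributions. Put

$$S_n=\sum_{k=1}^n\sigma_k,\qquad \epsilon_n=\frac{(\log n)^{d-1}\log\log n}{n}.$$

**Theorem 1 (Spectral formula).** There is a constant $C_d$, depending only on $d$, such that the following hold for all $F_0$ and $F_1$.

(i) If $\rho\le1/3$ and $n=\lceil1/\rho\rceil$, then

$$\left|G(\rho;F_0,F_1)-S_n/n\right|\le C_d\,\epsilon_n.$$

(ii) Consider a parallel-arm trial without covariates or censoring and with fixed cluster size $N\ge3$. Suppose that the outcomes within a cluster in arm $a$ are independent with law $F_a$. In the enrolled reading, the identified set of $\mathrm{NB}^S$ is an interval whose endpoints lie within $C_d\,\epsilon_N$ of $\mathrm{NB}^M\pm S_N/N$.

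The proof is in Appendix B. A direct Cauchy–Schwarz argument gives only $\rho\sum_k\sigma_k$, which is typically infinite for event times. Nonnegativity of the cluster distributions cuts this sum off after about $1/\rho$ terms. Part (ii) shows that even ordinary independent samples leave this much uncertainty. As in [5], dependence between one participant's treated outcome and another's control outcome is left unrestricted within a cluster.

The next theorem evaluates the leading term.

**Theorem 2 (Size of the gap).** As $\rho\to0$, the following hold.

(i) For every hierarchy, $G(\rho)$ lies between two positive constant multiples of $\rho\log^d(1/\rho)$.

(ii) Let all thresholds be zero. Suppose that, in arm $a$, the event "the highest-priority event before $\tau$ has type $q$ and occurs at time $t$" has a subdensity $\phi_{aq}(t)$. Then

$$G(\rho;F_0,F_1)=\left\{\frac2\pi\sum_{q=0}^Q\int_0^\tau\sqrt{\phi_{0q}(t)\phi_{1q}(t)}\,dt+o(1)\right\}\rho\log\frac1\rho .$$

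(iii) Let $Q=1$, $\delta_0=\delta>0$, and $\delta_1=0$. Suppose that death at $t<\tau$ after a nonfatal event at $u$ has a subdensity $\phi_a(t,u)$, extended by zero. For integers $0\le i,j\le\tau/\delta$, define the matrix

$$\mathsf A_{ij}(x,u)=\{\mathbf 1(j=i+1)-\mathbf 1(j=i-1)\}\sqrt{\phi_1(x+i\delta,u)\,\phi_0(x+j\delta,u)}.$$

With $\|\cdot\|_*$ denoting the sum of singular values,

$$G(\rho;F_0,F_1)=\left\{\frac1{\pi^2}\int_0^\delta\!\!\int_0^\tau\|\mathsf A(x,u)\|_*\,du\,dx+o(1)\right\}\rho\log^2\frac1\rho .$$

Thus the logarithm in (ii) is present whenever the event-time densities of the two arms overlap. The extra logarithm in (iii) comes from participants who experience both events.

### 3.2 Hierarchies without thresholds

Let $p_a$ be the probability under $F_a$ of at least one event before $\tau$.

**Theorem 3 (Explicit bound and reversal).** Suppose that all thresholds are zero.

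(i) Under Assumption 1,

$$|\mathrm{NB}^S-\mathrm{NB}^M|\le\sqrt{p_0p_1}\;\rho\left(\frac2\pi\log\frac1\rho+4\right).\tag{1}$$

(ii) For all sufficiently small $\rho$, there is a number $\kappa=(2/\pi)\rho\log(1/\rho)+O(\rho)$ with the following property. For every $|t|\le\kappa$, there are two laws of $(\mu_0,\mu_1)$, in the population reading, such that:

- both have $\mathrm{NB}^M=t$ and $\rho_0,\rho_1\le\rho$;
- they give the same law to $\mu_0$ and the same law to $\mu_1$;
- $h(\mu_1,\mu_0)=t+\kappa$ in every cluster under the first, and $h(\mu_1,\mu_0)=t-\kappa$ in every cluster under the second.

In both, the rank ICC of Tu et al. [21] is zero in each arm. Consequently, $G(\rho)=(2/\pi)\rho\log(1/\rho)+O(\rho)$.

The proof is in Appendix C. Taking $0<t<\kappa$ gives a treatment that wins marginally and loses in every cluster. No parallel-arm trial can distinguish it from one that wins in every cluster, and a rank ICC of zero offers no protection.

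For ordinal outcomes, the worst case can be found exactly.

**Proposition 1 (Ordinal outcomes).** Let $h(y,y')=\operatorname{sign}(y-y')$ on $K\ge2$ ordered categories. Then

$$G(\rho)\le\frac{\rho}{K}\sum_{k=1}^{K-1}|\cot(\pi k/K)|,$$

with equality when $\rho\le(K-1)^{-2}$.

The coefficient of $\rho$ is $0$ for two categories, about $0.385$ for three, and about $0.886$ for seven.

## 4 Inference under right censoring

Suppose that $m$ independent clusters are observed under Assumptions 5–8 of [5]. In particular, assignment probabilities are known and bounded away from zero. Censoring times are independent of event times given the baseline cluster record $L$, and each participant remains uncensored through $\tau$ with conditional probability at least $\epsilon_C>0$.

Let $\mathcal I$ be the Wald interval for $\mathrm{NB}^M$ from Section 4.2 of [5]. Under the regularity conditions given there, it has asymptotic coverage $1-\alpha$ if either the censoring models or the outcome models are correct in both arms.

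If a valid value of $\rho$ is supplied, widening $\mathcal I$ on each side by any upper bound on $G(\rho;F_0,F_1)$ gives a doubly robust interval for $\mathrm{NB}^S$. This widening cannot be avoided. The two laws in Theorem 3(ii) generate the same data, so an interval with coverage $1-\alpha$ under both has length at least $2\kappa$ with probability at least $1-2\alpha$. This is true for every number and size of clusters.

We next remove the need to specify $\rho$, using the enrolled reading. The augmented score of [5] for participant $j$ is

$$\xi_jf=\frac{\Delta_jf(Y_j)}{K_j(Y_j^0)}+\int_0^{U_j}\frac{q_j(t;f)}{K_j(t)}\,dM_j^C(t).$$

Here $\Delta_j$ indicates a fully observed outcome, $U_j$ is the follow-up time, $K_j$ is the continuous censoring survival function, and $M_j^C$ is the censoring martingale. The prediction $q_j(t;f)$ is the mean of $f$ under a working conditional distribution given $L$ and the participant's history before $t$. Let $\Xi_af$ be the cluster average of these scores under assignment $a$.

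Fix any reference distribution $F^*$ and an integer $J\ge1$. Lemma S1, applied with $F^*$ and averaged over its auxiliary uniform variable, gives explicit finite lists of functions with values in $[0,1]$ such that

$$\Big|h(y,y')-\sum_{l\in\mathcal J}\pm f_l(y)g_l(y')\Big|\le\sum_{l\in\mathcal J'}f_l(y)g_l(y')\quad\text{for all }y,y'.\tag{2}$$

For a fixed $J_0\ge1$, define

$$W_J=\sum_{l\in\mathcal J\cup\mathcal J'}\operatorname{sd}(\Xi_1f_l)\operatorname{sd}(\Xi_0g_l)+2\sum_{l\in\mathcal J'}\mathbb E(\Xi_1f_l)\,\mathbb E(\Xi_0g_l),\qquad W=\min_{J\le J_0}W_J.$$

Let $\widehat W$ be the positive part of the sample version. It uses fitted scores and normalized weights proportional to $1$ or $N$, according to the target, divided by the assignment probability.

**Theorem 4 (Inference without a known ICC).** Suppose that the censoring models are correct in both arms and that $\mathcal I$ has asymptotic coverage $1-\alpha$ for $\mathrm{NB}^M$. Suppose also that, for each listed function, the weighted empirical mean square difference between fitted and limiting cluster scores tends to zero in probability.

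(i) For any fixed $\eta>0$, widening $\mathcal I$ on each side by $(1+\eta)\widehat W$ gives asymptotic coverage at least $1-\alpha$ for $\mathrm{NB}^S$. Censoring times may be arbitrarily dependent within clusters.

(ii) Suppose in addition that censoring times are independent given $L$, that $N\ge N_0$, that $2^{J_0}\ge2N_0$, and that $F_1\le cF^*$. With $\rho_*=\max(\rho_0,\rho_1,1/N_0)$,

$$W\le C\rho_*\log^d(2/\rho_*),$$

where $C$ depends only on $d$, $c$, and $\epsilon_C$.

Under the conditions of (ii), the estimated widening therefore attains the worst-case order of Theorem 2(i) at $\rho_*$. The proof is in Appendix D.

## 5 Illustrative application

For the STRIDE trial, Fang and Li [5] report two-year marginal net benefits without thresholds. The cluster-average estimate is 4.26 percentage points (95% CI 1.15 to 7.37), and the individual-average estimate is 4.90 (2.31 to 7.48). Both tie probabilities are about 0.32. Treating these as known and the event times as continuous gives

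$$\sqrt{p_0p_1}\le1-\sqrt{(1-p_0)(1-p_1)}<0.44.$$

In the population reading, (1) then allows a gap of about 3.1 points at $\rho=0.01$. The widened interval excludes zero if $\rho\le0.003$ for the cluster-average target, and if $\rho\le0.007$ for the individual-average target. These are sufficient conditions computed from published summaries. We have not estimated $\rho$ from the trial data.

## 6 Discussion

A marginal win statistic is informative about benefit within clusters, with an uncertainty that additional clusters cannot remove. Its size depends on the clinical comparison rule as well as on the ICC.

The results also quantify the observation in [3, 5] that the cluster-average and individual-average estimands can differ without effect modification by cluster size. Under unweighted sampling, the two cluster-specific estimands differ by $\operatorname{Cov}\{N,h(\mu_1,\mu_0)\}/\mathbb EN$. If this covariance vanishes, the two marginal estimands differ by $O\{\rho\log^d(1/\rho)\}$, where $\rho$ bounds the maximal ICCs under both weightings.

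There are several limitations. The maximal ICC can exceed the ICC reported for any single summary. The error in Theorem 1 can dominate its leading term for outcomes with few values. The constants for general hierarchies are conservative, and we have not studied finite-sample performance. Finally, Theorem 4 requires correct censoring models and is not doubly robust.

## Appendix A. Decomposition of the comparison rule

For a bounded kernel $\psi$, put

$$\Gamma(\psi)=\mathbb E\psi(\mu_1,\mu_0)-\psi(F_1,F_0),$$

so that $\Gamma(h)=\mathrm{NB}^S-\mathrm{NB}^M$. Let $\|\psi\|_{(n)}$ be the sum of its $n$ largest singular values and $\|\psi\|_2$ its $L^2(F_1\otimes F_0)$ norm. Then $\|\cdot\|_{(n)}$ is a norm and $\|\psi\|_{(n)}\le\min(\|\psi\|_*,\sqrt n\|\psi\|_2)$.

We have $\Gamma(f\otimes g)=\mathbb E\{(\mu_1f-F_1f)(\mu_0g-F_0g)\}$. This is a bilinear form on $L^2(F_1)\times L^2(F_0)$. By Cauchy–Schwarz its modulus is at most $\rho\|f\|\|g\|$, also for complex functions. For a finite sum $\psi$ of products, the singular value decomposition therefore gives

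$$|\Gamma(\psi)|\le\rho\|\psi\|_*.\tag{S1}$$

The measure $\mathbb E(\mu_1\otimes\mu_0)$ need not be absolutely continuous with respect to $F_1\otimes F_0$, so we control remainders pointwise. If $|r|\le b$ everywhere, then

$$|\Gamma(r)|\le\mathbb Eb(\mu_1,\mu_0)+b(F_1,F_0)=\Gamma(b)+2b(F_1,F_0).\tag{S2}$$

Two further facts will be used. First, attaching an independent uniform variable $u\in[0,1]$ to an outcome changes neither the estimands nor the singular values, and does not increase $\rho_a$. Second, let $\nu$ be an atomless measure of mass $v$ on a lexicographically ordered Euclidean space. Then $\Phi(z)=\nu\{w\le z\}$ maps $\nu$ to Lebesgue measure on $[0,v]$. Indeed, symmetry gives $\int\Phi^k\,d\nu=v^{k+1}/(k+1)$ for every $k\ge0$.

An *order indicator* is a kernel $\mathbf 1\{f(y)>g(y')\}$, with measurable vector-valued $f,g$ and the lexicographic order. Divide the tiers into $d$ consecutive groups, each ending at a positive threshold or at tier $Q$. Within group $b$, the first participant wins exactly when its subvector exceeds the second participant's subvector with the threshold added to the last coordinate. The win indicator $O_b$ is thus an order indicator. Changing signs shows that the loss indicator $O_b'$ is one too. Hence

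$$h=\sum_{b=1}^d(O_b-O_b')\prod_{c<b}(1-O_c-O_c')$$

is a signed sum of at most $3^d$ products, each of between one and $d$ order indicators.

A *block kernel* is a finite sum $T=\sum_j\mathbf 1_{A_j}\otimes\mathbf 1_{B_j}$ with disjoint $A_j$ and disjoint $B_j$. By Cauchy–Schwarz,

$$\|T\|_*\le\sum_j\sqrt{F_1(A_j)F_0(B_j)}\le1.\tag{S3}$$

Given a law $F$, say that $T$ has *level $l$* if it has at most $2^l$ rectangles and $F(A_j)\le2^{-l}$ for each. When $F=F_1$, this implies $T(F_1,F_0)=\|T\|_2^2\le2^{-l}$.

**Lemma S1.** Let $h$ be a signed sum of at most $3^d$ products of between one and $d$ order indicators. Attach a uniform variable to its first argument, and fix a law $F$ for that argument and an integer $J\ge1$. Then, everywhere,

$$h=\sum_{l=1}^Jh_l+r,\qquad |r|\le b.$$

Here $h_l$ is a signed sum of at most $3^dJ^{d-1}$ block kernels of level $l$, and $b$ is a sum of at most $d\,3^dJ^{d-1}$ block kernels of level $J$.

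*Proof.* In each order indicator, replace $f(y)$ by $(f(y),u)$ and $g(y')$ by $(g(y'),1)$. This preserves the indicator and makes the law of $f$ atomless.

Let $T$ have level $\lambda\le J$, let $A\times B$ be one of its rectangles, and let $O=\mathbf 1(f>g)$. Put $\Phi(z)=F(A\cap\{f\le z\})$. Apply the nondecreasing map

$$z\mapsto\min\{\lfloor2^J\Phi(z)\rfloor,\;2^{J-\lambda}-1\}$$

to $f$ and $g$, obtaining integers $\alpha$ and $\beta$. On $A\times B$,

$$\mathbf 1(\alpha>\beta)\le O\le\mathbf 1(\alpha>\beta)+\mathbf 1(\alpha=\beta).$$

Each value of $\alpha$ has $F$-mass at most $2^{-J}$ within $A$.

Write $\alpha$ and $\beta$ with $J-\lambda$ binary digits. The event that $\alpha>\beta$ with first disagreement at digit $t$ is a block kernel. It has at most $2^{t-1}$ rectangles, whose first sides have mass at most $2^{-\lambda-t}$. Summing over the rectangles of $T$ gives

$$TO=\sum_{l=\lambda+1}^JT_l+r',\qquad0\le r'\le T',$$

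where $T_l$ has level $l$ and $T'$ has level $J$.

Start with $T=1$, of level zero, and apply this identity successively to the $j\le d$ factors of a product. Remainders need no further decomposition, since multiplication by an indicator preserves their bounds. The resulting main terms are indexed by $1\le l_1<\cdots<l_j\le J$ and have level $l_j$. There are at most $J^{d-1}$ at each level. The number of remainders is at most $\sum_{i<j}\binom Ji\le dJ^{d-1}$. Summing over products finishes the proof. ∎

Take $F=F_1$ and $J=\lceil\log_2n\rceil$, with $n\ge2$. The main terms have total $\|\cdot\|_*$ norm at most $3^dJ^d$, and

$$\|r\|_{(n)}\le\sqrt n\,\|b\|_2\le d\,3^dJ^{d-1}.\tag{S4}$$

Therefore $S_n\le C_d\log^dn$ for all $F_0,F_1$. Now let $O$ be a product of $j\ge1$ order indicators, and let $v_0,v_1$ be square-integrable weights. Applying this bound to laws with densities proportional to $v_0^2$ and $v_1^2$ gives

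$$\|v_1(y)O(y,y')v_0(y')\|_{(n)}\le C_j\|v_1\|\|v_0\|\log^jn.\tag{S5}$$

## Appendix B. General hierarchies

### B.1 Proof of Theorem 1

Constants in this proof depend only on $d$. We may assume that $n$ is large, since bounded $n$ can be absorbed into $C_d$. Apply Lemma S1 with $F=F_1$ and $J=\lceil\log_2n\rceil$. Set

$$J'=J-\lceil(d+4)\log_2J\rceil,\qquad h'=\sum_{l\le J'}h_l.$$

The levels above $J'$ contain $O(J^{d-1}\log J)$ block kernels. Since $2^{-J}\le1/n\le\rho\le2/n$, (S1)–(S4) give

$$\Gamma(h)=\Gamma(h')+O(\epsilon_n),\qquad\|h-h'\|_{(n)}=O(n\epsilon_n).\tag{S6}$$

The number of rectangles in $h'$ satisfies

$$D\le3^dJ^{d-1}2^{J'+1}=O(n/J^5).$$

In particular, $h'$ has rank at most $n$, and so

$$\|h'\|_*=\|h'\|_{(n)}=S_n+O(n\epsilon_n).\tag{S7}$$

*Upper bound.* By (S1), (S6), and (S7), $|\Gamma(h)|\le\rho S_n+O(\epsilon_n)$. We may replace $\rho S_n$ by $S_n/n$, because $\rho-1/n=O(n^{-2})$ and $S_n\le\sqrt n$.

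*Lower bound.* Let $\mu_a$ be the empirical distribution of $n$ independent draws from $F_a$, with uniform variables attached in arm 1. Then $\rho_a\le1/n$, so (S6) holds for every coupling of the two samples.

Listing the rectangles of $h'$ gives

$$h'(y,y')=\langle x_1(y),x_0(y')\rangle,\qquad x_a\in\{-1,0,1\}^D.$$

Each block kernel contributes at most one nonzero coordinate, so $\|x_a\|^2\le3^dJ^d$. Put $V_a=\sqrt n(\mu_a-F_a)x_a$. Then

$$\Gamma(h')=n^{-1}\mathbb E\langle V_1,V_0\rangle.$$

Let $\sum_k\lambda_kf_k\otimes g_k$ be a singular value decomposition of the centered kernel $\langle x_1-F_1x_1,\,x_0-F_0x_0\rangle$. Centering changes $h'$ by two operators of rank at most one. Each has norm at most $\|h'\|_{(1)}\le1+O(n\epsilon_n)$. Hence

$$\sum_k\lambda_k=S_n+O(n\epsilon_n).$$

Take isonormal Gaussian processes $\mathbb G_a$ on $L^2(F_a)$. Couple them by $\mathbb G_1f_k=\pm\mathbb G_0g_k$, with one common sign, and make them independent on the orthogonal complements. The vector $Z_a=\mathbb G_a(x_a-F_ax_a)$ has the covariance of $V_a$, and

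$$\mathbb E\langle Z_1,Z_0\rangle=\pm\sum_k\lambda_k.$$

We use the following theorem of Zhai [18, Theorem 1.1]. Suppose that $X_1,\ldots,X_n\in\mathbb R^D$ are independent, identically distributed, centered, and bounded in norm by $\beta$. Then the quadratic Wasserstein distance between $n^{-1/2}\sum_iX_i$ and the centered Gaussian law with the same covariance is at most $5\sqrt D\,\beta(1+\log n)/\sqrt n$.

Thus each sample can be coupled with $Z_a$ so that

$$(\mathbb E\|V_a-Z_a\|^2)^{1/2}=O(\sqrt{D/n}\,J^{d/2+1})=O(J^{d/2-3/2}).$$

Generate $(Z_0,Z_1)$ as above, and then generate each sample from its conditional law given $Z_a$. Both $V_a$ and $Z_a$ have root mean square norm $O(J^{d/2})$. By Cauchy–Schwarz,

$$\mathbb E\langle V_1,V_0\rangle=\pm\sum_k\lambda_k+O(J^{d-3/2}).$$

The two choices of sign therefore give $\Gamma(h)=\pm S_n/n+O(\epsilon_n)$. Discarding the uniform variables does not change $\Gamma(h)$. This proves (i).

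For (ii), take $n=N$. The laws compatible with the observed data are exactly the couplings of the two samples. These form a convex set, on which $\mathrm{NB}^S$ is linear, so the identified set is an interval. The upper bound with $\rho=1/N$ and the two constructed couplings locate its endpoints. ∎

### B.2 Proof of Theorem 2

By Theorem 1, it suffices to evaluate $S_n$. Write $c_k(x)=\sqrt2\cos(2\pi kx)$ and $s_k(x)=\sqrt2\sin(2\pi kx)$.

(i) The upper bound follows (S4). For the lower bound, use tier $Q$ and the $d-1$ earlier tiers with positive thresholds. Set all other coordinates to $\tau$. Choose $\eta>0$ smaller than every positive threshold, with $4\eta<\tau-\max_q\delta_q$. Put $t_0=\tau-\delta_0-2\eta$ and $t_q=\eta$ for $q\ge1$.

On each tier in use, let the treated and control values be $t_q+\delta_q+\eta x_q$ and $t_q+\eta x_q'$, with $x$ and $x'$ uniform on $[0,1]^d$. These are admissible outcomes, and almost everywhere

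$$h=1-c\prod_q\mathbf 1(x_q\le x_q'),$$

where $c=2$ if $\delta_Q=0$ and $c=1$ otherwise. Direct integration gives

$$\iint\mathbf 1(x\le x')c_k(x)s_k(x')\,dx\,dx'=\frac1{2\pi k}.$$

The sum of absolute matrix elements over $n$ orthonormal pairs is at most $S_n$. Applying this to the pairs $\prod_qc_{k_q}$ and $\prod_qs_{k_q}$, with $1\le k_q\le n^{1/d}$, gives

$$S_n\ge\Big(\sum_{k\le n^{1/d}}\frac1{2\pi k}\Big)^d\ge\Big(\frac{\log n}{2\pi d}\Big)^d.$$

(ii) The event-free outcome contributes an operator of rank at most two. Map every other outcome to $x=q\tau+y^q$, where $q$ is its first tier with $y^q<\tau$. This is the ordering score of Follmann et al. [22]. Let $\phi_a$ be its subdensity. The rest of the operator has the singular values of

$$v_1(x)\operatorname{sign}(x-x')v_0(x'),\qquad v_a=\sqrt{\phi_a},$$

with respect to Lebesgue measure. By (S5), it suffices to treat nonnegative step functions $v_a$ and pass to the limit in $L^2$.

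For step functions, the operator is, up to finite rank, the direct sum of $2v_0(I)v_1(I)\mathcal V_I$ over the intervals of constancy $I$. Here $\mathcal V_I$ is the Volterra operator with kernel $\mathbf 1(x>x')$ on $I$. Its singular values are $|I|/\{\pi(k-1/2)\}$, $k\ge1$. The number of singular values above $\varepsilon$ is therefore

$$\frac{2}{\pi\varepsilon}\int v_0v_1+O(1).$$

It follows that $S_n/\log n\to(2/\pi)\int v_0v_1$.

(iii) If either participant lacks one of the two events, one of the two tier comparisons depends on a single participant. By (S5), all such pairs contribute $O(\log n)$. So does the comparison on death alone. What remains is

$$v_1(t,u)\,\mathbf 1(|t-t'|\le\delta)\operatorname{sign}(u-u')\,v_0(t',u'),\qquad v_a=\sqrt{\phi_a}.$$

Write $t=x+i\delta$ and $t'=x'+j\delta$, with $x,x'\in[0,\delta)$. Almost everywhere, the indicator equals

$$\mathbf 1(j\in\{i-1,i\})+\{\mathbf 1(j=i+1)-\mathbf 1(j=i-1)\}\,\mathbf 1(x>x').$$

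Let $\mathfrak a=\iint\|\mathsf A\|_*$. This quantity is continuous in the $L^2$ weights, because

$$\|\operatorname{diag}(v)\,\mathsf B\operatorname{diag}(v')\|_*\le\|v\|\,\|\mathsf B\|_{(1)}\|v'\|.$$

By (S5), we may thus assume that $v_a(x+i\delta,u)$ is constant on the cells $I\times I'$ of a finite grid, for every $i$.

Split each of the two order indicators into its restrictions to diagonal grid intervals and a finite-rank part. Terms involving a finite-rank part contribute $O(\log n)$ by (S5). The remaining operator is the direct sum of

$$2\,\mathsf A(I,I')\otimes\mathcal V_I\otimes\mathcal V_{I'}.$$

The number of positive integer pairs with $(k-1/2)(l-1/2)\le z$ is $z\log z+O(z)$. Hence the number of singular values above $\varepsilon$ is

$$\{2\mathfrak a/\pi^2+o(1)\}\,\varepsilon^{-1}\log(1/\varepsilon).$$

The $k$th singular value of this operator is therefore $\{2\mathfrak a/\pi^2+o(1)\}(\log k)/k$. Summing gives $S_n/\log^2n\to\mathfrak a/\pi^2$. ∎

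## Appendix C. Hierarchies without thresholds

### C.1 Proof of Theorem 3(i)

Let $e_0$ indicate at least one event. Then

$$h=h\cdot(e_0\otimes e_0)+1\otimes e_0-e_0\otimes1,$$

and the last two terms have $\Gamma=0$. The claim is immediate if $p_0p_1=0$, so assume otherwise.

Break ties with independent uniform variables in both arms. This changes neither net benefit. Let $R$ be the lexicographic distribution function of the equal mixture of $F_0$ and $F_1$, each conditioned on an event. Under that mixture, $R$ is uniform. Put

$$e_k=e_0\exp(2\pi\mathrm ikR),\qquad \ell=e_0(R-1/2).$$

Vaaler's theorem [19, Theorem 18], rewritten for the sign function, states the following. For every $K\ge1$, there are $\omega_1,\ldots,\omega_K\in[0,1]$ such that, for $|x|\le1$,

$$\Big|\operatorname{sign}(x)-2x-\frac2\pi\sum_{k=1}^K\frac{\omega_k}k\sin(2\pi kx)\Big|\le\sum_{k=0}^Kt_k\cos(2\pi kx).$$

Here $t_0=1/(K+1)$ and $t_k=2(K+1-k)/(K+1)^2$ for $k\ge1$. Since $\sum_kt_k=1$, the inequality remains true at $x=0$ with any value in $[-1,1]$ in place of the sign. This covers distinct outcomes with equal ranks. Thus, pointwise,

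$$h\cdot(e_0\otimes e_0)=2(\ell\otimes e_0-e_0\otimes\ell)+\frac2\pi\sum_{k=1}^K\frac{\omega_k}k\operatorname{Im}(e_k\otimes\bar e_k)+r,$$

where $|r|\le b=\sum_{k=0}^Kt_k\operatorname{Re}(e_k\otimes\bar e_k)$.

Write $p=\sqrt{p_0p_1}$. By (S1), $|\Gamma(e_k\otimes\bar e_k)|\le\rho p$. Uniformity of $R$ gives $F_0\ell^2/p_0+F_1\ell^2/p_1=1/6$, so the term involving $\ell$ contributes at most $2\rho p/\sqrt3$. It also gives $F_1e_k/p_1=-F_0e_k/p_0$ for $k\ge1$, so $b(F_1,F_0)\le p^2/(K+1)$. By (S2),

$$|\Gamma(h)|\le\rho p\Big(\frac2{\sqrt3}+1+\frac2\pi\sum_{k=1}^K\frac1k\Big)+\frac{2p^2}{K+1}.$$

Choose $K=\lfloor\pi/\rho\rfloor\ge3$. The harmonic sum is at most $\log(1/\rho)+1.889$, and the last term is at most $2\rho p/\pi$. Since $2/\sqrt3+1+(2/\pi)(2.889)<4$, inequality (1) follows. ∎

### C.2 Proof of Theorem 3(ii)

Let death occur at $\tau x$, with $x\in(0,1)$, and let there be no nonfatal events. For probability densities $m_0,m_1\in L^2(0,1)$, the Fourier series of $\operatorname{sign}(x)-2x$ gives

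$$h(m_1,m_0)=2\int x(m_1-m_0)\,dx+\sum_{k\ge1}\frac{\langle m_1,s_k\rangle\langle m_0,c_k\rangle-\langle m_1,c_k\rangle\langle m_0,s_k\rangle}{\pi k}.\tag{S8}$$

Also, $\int xc_k\,dx=0$ and $\int xs_k\,dx=-1/(\sqrt2\pi k)$.

By Rudin [20, Theorem I], there are signs $\varepsilon_k$ such that $|\sum_{k=1}^n\varepsilon_ke^{\mathrm ikx}|\le5\sqrt n$ for all $n$ and $x$. Give each cluster a uniform $\theta\in[0,1]$ and an independent symmetric sign $\zeta$. The variables

$$X_k=\zeta\varepsilon_kc_k(\theta),\qquad X_k'=\zeta\varepsilon_ks_k(\theta)$$

are centered and orthonormal, and $X_k^2+X_k'^2=2$. With $\gamma_k=(1-k^{-1/2})^{1/2}$, define

$$u_0=\sum_{k=5}^K\gamma_k\{X_kc_k+X_k'(s_k-s_1/k)\},\qquad u_1=\sum_{k=5}^K\gamma_k\{-X_k'c_k+X_k(s_k-s_1/k)\}.$$

Both functions are orthogonal to $1$, $x$, and $c_1$.

Apart from the terms in $s_1$, these functions are $2\zeta\sum_k\gamma_k\varepsilon_k\cos\{2\pi k(x-\theta)\}$ and the corresponding sine sum. Summation by parts gives $\|u_a\|_\infty\le C\sqrt K$. Choose $K=\lfloor c/\rho\rfloor$ with $c$ small enough that $\sqrt\rho\,\|u_a\|_\infty\le1/2$.

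Put $\rho'=\rho\{1-\pi\rho\log(1/\rho)\}$ and

$$\kappa=\frac{2\rho'}\pi\sum_{k=5}^K\frac{\gamma_k^2}k=\frac2\pi\rho\log\frac1\rho+O(\rho).$$

For small $\rho$, we have $|t|\le\kappa\le\rho\log(1/\rho)$, and

$$m_0=1+\sqrt{\rho'}\,u_0,\qquad m_1^\pm=1-\frac{\pi t}{\sqrt2}s_1\pm\sqrt{\rho'}\,u_1$$

are probability densities. By (S8), $h(m_1^\pm,m_0)=t\pm\kappa$ in every cluster, while the marginal net benefit is $t$. Symmetry of $\zeta$ makes the laws of $m_1^+$ and $m_1^-$ identical.

To check the ICC, let $f$ have cosine and sine coefficients $a_k$ and $b_k$. Using $\gamma^2(x+y)^2\le x^2+y^2/(1-\gamma^2)$, we obtain for either arm

$$\operatorname{Var}\langle f,u_0\rangle=\operatorname{Var}\langle f,u_1\rangle=\sum_{k=5}^K\gamma_k^2\{a_k^2+(b_k-b_1/k)^2\}\le\sum_{k\ge5}(a_k^2+b_k^2)+b_1^2\sum_{k\ge5}k^{-3/2}.$$

The last series is at most one, so the right side is at most the variance of $f$ under the uniform law. Both marginal densities are at least $1-\pi|t|\ge\rho'/\rho$. Hence $\rho_0,\rho_1\le\rho$.

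Finally, both marginal distribution functions lie in the span of $1$, $x$, and $c_1$. Their cluster means are therefore nonrandom, and the rank ICC is zero. ∎

### C.3 Proof of Proposition 1

Label the categories $0,\ldots,K-1$. For integers $|j|<K$, finite Fourier inversion gives

$$\operatorname{sign}(j)=\frac{2j}K+\frac1K\sum_{k=1}^{K-1}\cot(\pi k/K)\sin(2\pi jk/K).$$

Put $j=y-y'$. The linear term has $\Gamma=0$, and each sine term has $|\Gamma|\le\rho$ by (S1). This proves the upper bound.

For equality, take $\theta$ uniform on $[0,1]$ and set

$$\mu_0\{y\}=\frac1K\Big[1+2\sqrt\rho\sum_{1\le k<K/2}\cos\{2\pi k(y/K-\theta)\}\Big].$$

Define $\mu_1$ in the same way with sines. These are probability distributions when $\sqrt\rho\,(K-1)\le1$, and their means are uniform. For $1\le k<K/2$, their integrals of $e^{2\pi\mathrm iky/K}$ are $\sqrt\rho\,e^{2\pi\mathrm ik\theta}$ and $\mathrm i\sqrt\rho\,e^{2\pi\mathrm ik\theta}$, respectively. Parseval's identity gives $\rho_a\le\rho$. Every sine term with a nonzero coefficient has $\Gamma=\rho\operatorname{sign}\{\cot(\pi k/K)\}$, which gives equality. ∎

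## Appendix D. Inference under right censoring

*Proof of Theorem 4.* The augmented score satisfies [5, Appendix A.2]

$$\xi_jf-f(Y_j)=\int_0^{U_j}\frac{q_j(t;f)-f(Y_j)}{K_j(t)}\,dM_j^C(t).$$

Given $L$ and all event histories in the cluster, participant $j$'s censoring time still has survival function $K_j$. The integral thus has conditional mean zero, so $\Xi_af$ has conditional mean $\mu_af$. Weighting by $N$, a function of $L$, preserves this identity. Therefore

$$\mathbb E(\Xi_af)=F_af,\qquad\operatorname{Var}(\Xi_af)\ge\operatorname{Var}(\mu_af).$$

By (2), (S2), and Cauchy–Schwarz, $|\Gamma(h)|\le W_J$ for every $J$.

The scores are bounded, and only finitely many moments are involved. The law of large numbers and the assumed convergence of fitted scores give $\widehat W\to W$ in probability. If $W>0$, then $(1+\eta)\widehat W\ge|\Gamma(h)|$ with probability tending to one. If $W=0$, this inequality always holds. Part (i) follows.

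For (ii), each $\xi_j$ is a signed measure of total variation at most $3/\epsilon_C$. The functions $f_l$ belonging to one block kernel are nonnegative and sum to at most one. Hence $\sum_l(\xi_jf_l)^2\le9/\epsilon_C^2$. The participant scores are independent given $L$ and the event histories, so

$$\sum_l\operatorname{Var}(\Xi_1f_l)\le\rho_1\sum_lF_1f_l^2+\frac9{\epsilon_C^2N_0}\le\Big(1+\frac9{\epsilon_C^2}\Big)\rho_*.$$

The same holds for the $g_l$ in arm 0. By Cauchy–Schwarz, each block kernel contributes $O(\rho_*)$ to the first sum in $W_J$. Since $F_1\le cF^*$, each block kernel in $b$ has mean at most $c\,2^{-J}$ under $F_1\otimes F_0$. Lemma S1 now gives

$$W_J\le C(J^d\rho_*+J^{d-1}2^{-J}).$$

Taking $J=\lceil\log_2(2/\rho_*)\rceil\le J_0$ proves (ii). ∎
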